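\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb, amsmath}
\usepackage{cite}

\title{When Is Fork-Join the Fastest Way to Download Coded Content?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\expec}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}[1]{\langle #1\rangle}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse for the trade-off between storage and download time. A file of unit size is kept on $n$ disks, each of which stores at most $1/k$ units, for an integer $k<n$. Requests arrive as a Poisson process of rate $\lambda<n\mu$, and reading $z$ units takes an exponential time with mean $z/\mu$. Reads can be interrupted at no cost, and a disk delivers at most one piece to each request. We show that the $(n,k)$ fork-join system minimizes the mean download time over all codes, piece sizes and online scheduling rules if and only if $\lambda\le k\mu$. When every piece must have size exactly $1/k$, it remains optimal for $\lambda\le\max(k,n-k)\mu$, which always covers half of the service capacity. For $2\le k<n$, it is not optimal even in this smaller class once the load is close enough to capacity.
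\end{abstract}

\section{Introduction}

An erasure code that protects a file against disk failures can also speed up its retrieval, because the reader need not wait for the slowest disks. Joshi, Liu and Soljanin \cite{jls12,jls14} introduced the $(n,k)$ fork-join system to measure this effect in the presence of queueing. The file is stored on $n$ disks with an $(n,k)$ maximum distance separable (MDS) code. Every request joins all $n$ first-come-first-served (FCFS) queues and leaves when $k$ disks have answered. They bounded the mean download time $T_{(n,k)}$ and studied how it varies with the storage $1/k$ per disk.

Their curve describes one way of using the storage. To know whether it is the fundamental trade-off, one must rule out every other way. A system could use a different code, serve requests out of order, let disks idle, or adapt the sizes of the pieces to the backlog, as proposed in \cite{tofec}. Much of the later work keeps the access rule fixed and studies its delay \cite{badita,wang} or stability \cite{gao}. The monograph \cite{aggarwal} describes optimal scheduling in coded storage as unresolved. The difficulty is that a disk can help each request only once, so the scheduler has to track which disks have served which requests.

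Two earlier optimality results are closest to ours. Shah, Lee and Ramchandran \cite{shah} showed that forking to all $n$ disks is the best choice when the piece size is fixed, service is exponential and the order is FCFS. Chen et al.\ \cite{chen} and Sun et al.\ \cite{sun} allow all online schedules, in a model where any of $L$ threads can fetch any coded block. Their exact optimality theorems require $n-k+1\ge L$, so that all work-conserving schedules keep all threads busy. With one server per block, $L=n$, this condition forces $k=1$. Outside it, \cite{sun} gives an additive gap for the thread model.

In this paper we find exactly when the fork-join system is optimal, under the Poisson and exponential assumptions of \cite{jls12} and with at most one piece per disk and request. For $\lambda\le k\mu$, no scheme with storage $1/k$ per disk has a smaller mean download time (Theorem~\ref{thm:converse}). This range contains all the loads considered in \cite{jls12}. For every larger stable load, some scheme is strictly faster (Theorem~\ref{thm:sharp}). If disks must send whole blocks, optimality extends to $\lambda\le\max(k,n-k)\mu$ (Theorem~\ref{thm:block}), but it fails near capacity whenever $2\le k<n$ (Theorem~\ref{thm:heavy}). The last result shows that no comparison valid for all arrival processes, like those in \cite{shah,sun}, could prove the first.

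Section~\ref{sec:models} defines the two classes of schemes. Section~\ref{sec:idea} explains the main idea and develops the tools. Sections~\ref{sec:general} and~\ref{sec:block} treat the two classes in turn, and Section~\ref{sec:conclusion} lists what remains open.

\section{Two Classes of Download Schemes}
\label{sec:models}

Fix integers $1\le k<n$ and put $c=n-k$. The file has unit size, and we call $1/k$ units of data a \emph{block}. A disk reads a whole block at rate $\mu'=k\mu$. Requests arrive as a Poisson process of rate $\lambda$, where $0<\lambda<n\mu$. As in \cite{jls12}, the load factor is $\rho=\lambda/\mu'$, so $\rho<n/k$.

\subsection{Reads of Arbitrary Size}

\begin{defn}[Scheme with storage $1/k$]
\label{def:scheme}
At each instant a disk is either idle or working on a \emph{read}. A read is specified by a request in the system and a size $x\in(0,1]$, measured in blocks. It completes with intensity $\mu'/x$ and then delivers $x$ blocks to that request. It may be interrupted at no cost, in which case it delivers nothing. A disk completes at most one read for each request. A request cannot leave before it has received $k$ blocks in total.
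\end{defn}

Decisions may be randomized and may use the entire past. Formally, they are predictable for a filtration in which arrivals and completions have the stated intensities, and no two events occur together. The code enters only through the last condition, which says that a file cannot be recovered from less data than its size.

Let $N(t)$ be the number of requests present at time $t$, starting from an empty system. The mean download time of a scheme $\pi$ is
\begin{equation}
T(\pi)=\limsup_{t\to\infty}\frac{1}{\lambda t}\int_0^t\expec[N(s)]\,ds .
\label{eq:T}
\end{equation}
By Little's law this is the usual steady-state mean for the regenerative schemes constructed below. Let $T^*_{(n,k)}$ be the infimum of $T(\pi)$ over all schemes.

\begin{rem}
The limit of one read per disk and request is part of the model of \cite{jls12}. Without it, a disk could send its block as many tiny reads with independent durations, and the randomness of the service time would disappear.
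\end{rem}

\subsection{Whole-Block Reads}

A \emph{whole-block scheme} is one that always uses $x=1$. This is the pure scheduling problem for a file stored with an $(n,k)$ MDS code. Let $T^{\mathrm{blk}}_{(n,k)}$ be the infimum of $T(\pi)$ over this class.

\begin{defn}[$(n,k)$ fork-join system \cite{jls12}]
This is the whole-block scheme in which each disk always works on the oldest request that it has not yet served. A request leaves on receiving its $k$th block.
\end{defn}

Its mean download time $T_{(n,k)}$ satisfies $T^*_{(n,k)}\le T^{\mathrm{blk}}_{(n,k)}\le T_{(n,k)}$.

\section{Comparing Schemes by a Conservation Law}
\label{sec:idea}

In all proofs we choose the time unit so that $\mu'=1$. Let $W$ be the total number of blocks still needed by the requests present. We will see that the stationary fork-join system obeys
\begin{equation}
c\,\expec[N]+(1-\rho)\,\expec[W]=k\rho .
\label{eq:law}
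\end{equation}
A competing scheme can hope to reduce $W$ by keeping the disks busier. Equation (\ref{eq:law}) suggests that this lowers $N$ only when $\rho>1$. This section builds the tools that turn the suggestion into a proof.

\subsection{The Fork-Join Chain}

Number the requests $0,\dots,N-1$ from newest to oldest. Let $w_\ell$ be the number of blocks that request $\ell$ still needs, with $w_\ell=0$ for $\ell\ge N$. In the fork-join system the queues are nested, as observed in \cite{badita}, so $k\ge w_0\ge\dots\ge w_{N-1}\ge1$. We call such a list a \emph{state} and write it as $\st{w_0,\dots,w_{N-1}}$. The empty state is $\emptyset$.

We identify a state with its sequence $X$ of tail sums, $X_\ell=\sum_{j\ge\ell}w_j$, and order states by comparing these coordinatewise. The functions
\[
N(X)=\#\{\ell:X_\ell>0\},\quad W(X)=X_0,\quad h(X)=\sum_{\ell\ge0}X_\ell
\]
are nondecreasing. They satisfy $W\le kN$ and $N^2/2\le h\le kN^2$.

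An arrival applies the map $A$ given by $(AX)_0=X_0+k$ and $(AX)_{\ell+1}=X_\ell$. Rank the disks by decreasing queue length. Request $\ell<N$ is waiting at the disks of rank at most $c+w_\ell$. A completion at rank $m$ therefore applies the map
\begin{equation}
(S_mX)_\ell=X_\ell-\one\{X_\ell>0,\ m\le c+X_\ell-X_{\ell+1}\}.
\label{eq:S}
\end{equation}
The maps $S_1,\dots,S_{c+1}$ all equal the map $B$ given by $(BX)_\ell=(X_\ell-1)^+$. The state is an irreducible Markov chain $X(t)$ with generator
\[
GF=\rho\,(F\circ A-F)+\sum_{m=1}^n(F\circ S_m-F).
\]

\begin{lem}[Monotonicity]
\label{lem:mono}
The maps $A,S_1,\dots,S_n$ preserve the order of states and do not increase $\max_\ell|X_\ell-Y_\ell|$.
\end{lem}
\begin{proof}
This is clear for $A$. For $S_m$ it follows on rewriting the right side of (\ref{eq:S}) as
\[
\max\{0,\ X_\ell-1,\ \min(X_\ell,\ X_{\ell+1}+m-c-1)\}.
\]
\end{proof}

We always couple copies of the chain by applying the same maps at the same times.

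An arrival increases $h$ by $W+k$. Coordinate $\ell<N$ is lowered by exactly $c+w_\ell$ of the maps $S_m$. Hence
\begin{equation}
Gh=k\rho-cN-(1-\rho)W .
\label{eq:drift}
\end{equation}
A related calculation for an always backlogged $k$-out-of-$n$ system appears in \cite{nain}.

We use Foster's criterion in the following form \cite[Ch.~14]{meyn}. Suppose that $F\ge0$, $f\ge1$ and $GF\le-f$ outside a finite set. Then the chain has a stationary law $\nu$ with $\nu(f)<\infty$. Moreover, $\expec_X\int_0^{\tau_Z}f\,dt\le F(X)+C_Z$, where $\tau_Z$ is the hitting time of any fixed state $Z$.

By (\ref{eq:drift}), $Gh\le k\rho-\min(c,n-k\rho)N$. The jumps of $h$ are $O(N+1)$, so the criterion applies to multiples of $h$ and $h^2$. For $p=1,2$ it gives
\begin{equation}
\expec_X\int_0^{\tau_Z}(1+N^{2p-1})\,dt\le C_Z\bigl(1+N(X)^{2p}\bigr).
\label{eq:foster}
\end{equation}
In particular, the means of $N$, $W$ and $h$ converge to finite stationary values from every initial state. Equation (\ref{eq:law}) is the statement $\nu(Gh)=0$. We write $g=\nu(N)=\lambda T_{(n,k)}$.

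\subsection{Cost Functions and Their Convexity}

For $\alpha>0$ define
\begin{align*}
V_\alpha(X)&=\expec_X\int_0^\infty e^{-\alpha t}N\,dt,\\
U_\alpha(X)&=\expec_X\int_0^\infty e^{-\alpha t}\bigl(\alpha h+(1-\rho)W\bigr)dt .
\end{align*}
These functions grow at most quadratically in $N$. They satisfy $(\alpha-G)V_\alpha=N$ and $(\alpha-G)U_\alpha=\alpha h+(1-\rho)W$. Dynkin's formula and (\ref{eq:drift}) give
\begin{equation}
cV_\alpha=h-U_\alpha+k\rho/\alpha .
\label{eq:disc}
\end{equation}

We also need the undiscounted costs
\begin{align*}
V(X)&=\int_0^\infty\bigl(\expec_XN(X(t))-\expec_\emptyset N(X(t))\bigr)dt,\\
U(X)&=\int_0^\infty\bigl(\expec_XW(X(t))-\expec_\emptyset W(X(t))\bigr)dt .
\end{align*}
The two coupled copies are ordered, and they agree once the upper one empties. So the integrands are nonnegative, and $V$ and $U$ are $O(1+N^2)$ by (\ref{eq:foster}). Integrating over $[0,t]$, using (\ref{eq:drift}) and letting $t\to\infty$, we obtain
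\begin{equation}
GV=g-N,\qquad cV=h+(\rho-1)U .
\label{eq:poisson}
\end{equation}
By Lemma~\ref{lem:mono}, $V_\alpha$ and $V$ are nondecreasing.

Let $q_i$ be the queue length at rank $c+i$, for $1\le i\le k$. Then
\[
w_\ell=\#\{i:q_i>\ell\},\qquad X_\ell=\sum_{i=1}^k(q_i-\ell)^+ .
\]
These formulas assign a state to every $q\in\mathbb Z_+^k$, so functions of the state are symmetric functions of $q$. The map $A$ adds one to every coordinate. The maps $S_{c+1},\dots,S_n$ are, in some order, the maps $D_pq=(q-e_p)^+$, where $e_p$ is a unit vector. The map $B$ lowers a largest coordinate.

This reduction to $k$ queues, together with a majorization order, is used to study stability in \cite{gao}. Tail sums of this kind appear in \cite{tsitsiklis}, for queues with independent arrivals and a server that helps the longest one.

Let $\mathcal C$ be the convex cone of nondecreasing functions of the state such that
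\begin{equation}
F(q+e_i+e_j)+F(q)\ge F(q+e_i)+F(q+e_j)
\label{eq:dcx}
\end{equation}
for all $q$, $i$ and $j$, including $i=j$.

\begin{lem}[Convexity]
\label{lem:convex}
We have $U\in\mathcal C$. If $\rho\le1$, then $U_\alpha\in\mathcal C$.
\end{lem}
\begin{proof}
Both $W=\sum q_i$ and $h=\sum q_i(q_i+1)/2$ lie in $\mathcal C$. The transition operator at time $t$ is a Poisson mixture of powers of the operator
\[
F\mapsto\frac{\rho\,F\circ A+\sum_pF\circ D_p+c\,F\circ B}{n+\rho}.
\]
It suffices to show that this operator preserves $\mathcal C$. Monotonicity follows from Lemma~\ref{lem:mono}. We check (\ref{eq:dcx}) term by term, in the manner of \cite{koole}.

For $F\circ A$ it is immediate. The same holds for $F\circ D_p$ unless $q_p=0$ and $p\in\{i,j\}$. In that case it is an equality when $i\ne j$, and it reduces to $F(q+e_p)\ge F(q)$ when $i=j$.

Now let $H=F\circ B$. Since $BX\le S_mX$ for all $m$, we have $H\le F\circ D_p$ for all $p$. Suppose some $p\notin\{i,j\}$ is a largest coordinate of $q+e_i+e_j$. Then $H=F\circ D_p$ at all four points, and we are done. Otherwise we may assume that $i$ is a largest coordinate. Then $H(q+e_i+e_j)=F(q+e_j)$ and $H(q+e_i)\le F(q)$, so it is enough to show that
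\[
H(q+e_j)-H(q)\le F(q+e_j)-F(q).
\]
If $q=0$, the left side is zero. If not, let $p$ be a largest coordinate of $q$. The left side is at most $F(q+e_j-e_p)-F(q-e_p)$, and (\ref{eq:dcx}) finishes the proof.
\end{proof}

\subsection{From Arbitrary Queues to Fork-Join States}

Under other schemes the queues are not nested. We summarize them by a pair $(Q,N)$ with $Q\in\{0,\dots,N\}^n$. For a whole-block scheme, $Q_i$ is the number of requests present that disk $i$ has not served. Define
\[
r_\ell(Q,N)=\sum_{i=1}^n(Q_i-\ell)^+-c\,(N-\ell)^+,\qquad \ell\ge0 .
\]
In the fork-join system $r=X$. In general $r$ may have negative entries. We write $r^+$ and $r^-$ for its positive and negative parts.

\begin{lem}[Projection]
\label{lem:proj}
Let $r=r(Q,N)$.
\begin{enumerate}
\item[(a)] The sequence $r^+$ is a state, with $M\le N$ requests.
\item[(b)] We have $r(Q+\one,N+1)^+\le Ar^+$, with equality if $r_0\ge0$.
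\item[(c)] Suppose $Q_1\ge\dots\ge Q_n$. Then $r((Q-e_m)^+,N)^+\le S_mr^+$. Equality fails only if $1\le M<N$ and $m>c+r_{M-1}$. In that case the two sides differ only in coordinate $M-1$, and by one.
\item[(d)] If $\xi\in\{0,1\}^n$ has $c$ ones, then $r(Q+\xi,N+1)\le r$.
\item[(e)] If $F\in\mathcal C$, then $Q\mapsto F(r(Q,N)^+)$ is supermodular, that is, it satisfies (\ref{eq:dcx}) for $i\ne j$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $r_\ell=0$ for $\ell\ge N$, while for $\ell<N$
\begin{equation}
r_\ell-r_{\ell+1}=\#\{i:Q_i>\ell\}-c .
\label{eq:dec}
\end{equation}
These decrements are nonincreasing and at most $k$. So $r^+$ is convex and nonnegative on $\{0,\dots,N\}$, and it vanishes at $N$. Its decrements are therefore nonincreasing and lie in $[0,k]$.

(b) The sequence $r(Q+\one,N+1)$ is $(r_0+k,r_0,r_1,\dots)$.

(c) Coordinate $\ell$ of the left side is $(r_\ell-\one\{Q_m>\ell\})^+$. Both sides vanish for $\ell\ge M$. For $\ell<M$, (\ref{eq:dec}) shows that $Q_m>\ell$ exactly when $m\le c+r_\ell-r_{\ell+1}$. The condition in (\ref{eq:S}) is $m\le c+r_\ell-r_{\ell+1}^+$, which implies it. The two conditions can disagree only if $\ell=M-1$, $r_M<0$ and $m>c+r_{M-1}$. Finally, $r_M<0$ forces $M<N$.

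(d) For $\ell\le N$, the sum in $r_\ell$ grows by at most $c$, and the subtracted term grows by exactly $c$. For $\ell>N$ both sides vanish.

(e) Put $X=r(Q+e_i+e_j,N)^+$, $a=Q_i+1$ and $b=Q_j+1$. Let $I_a$ be the indicator sequence of $\{\ell<a\}$. The other three states in the inequality are
\[
(X-I_a)^+,\qquad (X-I_b)^+,\qquad (X-I_a-I_b)^+ .
\]
There is nothing to prove if $X=\emptyset$. Capping $a$ and $b$ at $N(X)$ changes none of these states, so assume $1\le a\le b\le N(X)$. Let $w$ and $q$ be the needs and queue lengths of $X$.

Suppose first that $a=b=N(X)$ and $w_{a-1}=1$. Then $q$ has a unique largest coordinate $p$, and the three states are $q-e_p$, $q-e_p$ and $(q-2e_p)^+$. The claim follows from (\ref{eq:dcx}) if $q_p\ge2$, and from monotonicity if $q_p=1$.

In all other cases $X-I_a-I_b\ge0$, so the positive parts can be dropped. Subtracting $I_a$ lowers $w_{a-1}$ by one and changes no other need. The results are states by (a). Hence $w_{a-1}-w_a\ge1$ and $w_{b-1}-w_b\ge1$, and $w_{a-1}-w_a\ge2$ if $a=b$. Since $w_{a-1}-w_a$ counts the coordinates of $q$ equal to $a$, there are $p\ne p'$ with $q_p=a$ and $q_{p'}=b$. The three states are $q-e_p$, $q-e_{p'}$ and $q-e_p-e_{p'}$, and (\ref{eq:dcx}) applies.
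\end{proof}

\subsection{Tests for Optimality and for Improvement}

For a function $\Phi(Q,N)$ put
\begin{align*}
\widehat G\Phi={}&\rho\,[\Phi(Q+\one,N+1)-\Phi(Q,N)]\\
&+\sum_{i=1}^n[\Phi((Q-e_i)^+,N)-\Phi(Q,N)].
\end{align*}
The next lemma treats a partial read as a random whole read. It uses the multilinear extension and the pipage rounding argument of \cite{ageev,calinescu}.

\begin{lem}[Optimality Test]
\label{lem:verify}
Suppose that for each $\alpha>0$ there is a function $\Phi$ of polynomial growth, with $\Phi(0,0)=V_\alpha(\emptyset)$, such that
\begin{enumerate}
\item[(C1)] $\Phi$ is nondecreasing in $Q$;
\item[(C2)] $N+\widehat G\Phi\ge\alpha\Phi$;
\item[(C3)] $\Phi(Q+\xi,N+1)\le\Phi(Q,N)$ whenever $\xi\in\{0,1\}^n$ has $c$ ones;
\item[(C4)] $-\Phi$ is supermodular in $Q$.
\end{enumerate}
Then $T^*_{(n,k)}=T_{(n,k)}$. For the conclusion $T^{\mathrm{blk}}_{(n,k)}=T_{(n,k)}$, condition (C4) is not needed, and (C2) is needed only where $r_0\ge0$.
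\end{lem}
\begin{proof}
We first extend (C3). Let $f(y)=\expec\,\Phi(Q+\xi,N+1)$, where the $\xi_i$ are independent Bernoulli variables with means $y_i$. We claim that
\begin{equation}
f(y)\le\Phi(Q,N)\quad\text{if}\quad\sum_iy_i\le c .
\label{eq:pipage}
\end{equation}
By (C1) we may increase $y$ until its sum is $c$. If $y$ is not integral, it then has two fractional coordinates $i$ and $j$. The function $f$ is multilinear, and $\partial_i\partial_jf\le0$ by (C4). So $f$ is convex in the direction $e_i-e_j$. Moving to one of the two ends of this segment in $[0,1]^n$ does not decrease $f$, and it makes another coordinate integral. After finitely many steps (C3) applies, which proves (\ref{eq:pipage}).

Fix a scheme. We regard a request as gone once it has received $k$ blocks, and a disk that still works for it as idle. This can only lower $N(t)$. For a request $j$ that is present, let $1-y_{ij}$ be the amount it has received from disk $i$. Take independent Bernoulli variables $\xi_{ij}$ with means $y_{ij}$, and set
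\[
Q_i=\sum_j\xi_{ij},\qquad \Psi=\expec_\xi\,\Phi(Q,N).
\]

An arrival changes $\Psi$ by $\expec_\xi[\Phi(Q+\one,N+1)-\Phi(Q,N)]$. Now suppose that disk $i$ is reading $x$ blocks for request $j$. It has completed no read for $j$, so $y_{ij}=1$. By multilinearity, lowering $y_{ij}$ to $1-x$ changes $\Psi$ by $x\delta_i$, where
\[
\delta_i=\expec_\xi[\Phi((Q-e_i)^+,N)-\Phi(Q,N)]\le0 .
\]
If the request is then complete, its $y$-values sum to at most $c$. Removing it does not decrease $\Psi$, by (\ref{eq:pipage}) applied conditionally on the variables of the other requests. The read has intensity $1/x$, so disk $i$ contributes at least $\delta_i$ to the drift of $\Psi$. An idle disk contributes $0\ge\delta_i$. The drift is thus at least $\expec_\xi\widehat G\Phi$, which is at least $\alpha\Psi-N$ by (C2).

Each request causes at most $n+1$ events. The total variation of $\Psi$ on $[0,t]$ is therefore bounded by a polynomial in the number of arrivals, and is integrable. Hence
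\[
e^{-\alpha t}\,\expec\Psi(t)-\Phi(0,0)\ge-\expec\int_0^te^{-\alpha s}N(s)\,ds .
\]
The first term tends to zero, so $\expec\int_0^\infty e^{-\alpha s}N(s)\,ds\ge V_\alpha(\emptyset)$. Multiply by $\alpha$ and let $\alpha\to0$. The right side tends to $g$. The upper limit of the Abel means of a nonnegative function is at most that of its time averages, so $\lambda T(\pi)\ge g$.

For a whole-block scheme every $y_{ij}$ is $0$ or $1$, so (C3) replaces (\ref{eq:pipage}). Also $r_0=\sum_iQ_i-cN$ is the total remaining need, which is nonnegative.
\end{proof}

To beat the fork-join system we use one step of policy improvement. A \emph{detour} starts in a fixed state $Z$ and follows some other rule, which does not depend on the earlier history. It lasts for a time $\sigma>0$ with an exponential tail, and it ends in a fork-join state $Z'$. We give each configuration on the way a \emph{value}, of polynomial growth in $N$, equal to $V(Z)$ at the start and to $V(Z')$ at the end. The \emph{excess} of a configuration is $N-g$ plus the drift of the value. By (\ref{eq:poisson}), the fork-join rule with value $V$ has excess zero.

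\begin{lem}[Improvement Test]
\label{lem:detour}
Suppose the expected integral of the excess over a detour is negative. Consider the scheme that follows the fork-join rule, except that it takes the detour whenever it is in $Z$. Its mean download time is less than $T_{(n,k)}$.
\end{lem}
\begin{proof}
By Dynkin's formula, $\expec\int_0^\sigma(N-g)\,dt<V(Z)-\expec V(Z')$. Under the fork-join rule,
\[
\expec_{Z'}\int_0^{\tau_Z}(N-g)\,dt=V(Z')-V(Z).
\]
Here the term $\expec[V(X(t));\,t<\tau_Z]$ vanishes along a sequence of times, since it is integrable in $t$ by (\ref{eq:foster}). So the expected integral of $N-g$ is negative over a cycle made of a detour and the return to $Z$. The cycle has finite mean length and cost, again by (\ref{eq:foster}). The renewal reward theorem gives the result.
\end{proof}

\section{Reads of Arbitrary Size}
\label{sec:general}

In this section we show that $T^*_{(n,k)}=T_{(n,k)}$ if and only if $\lambda\le k\mu$.

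\subsection{Lower Bound on Mean Download Time}

\begin{thm}[Converse]
\label{thm:converse}
Let $1\le k<n$ and $\lambda\le k\mu$. Every scheme $\pi$ with storage $1/k$, in the sense of Definition~\ref{def:scheme}, satisfies $T(\pi)\ge T_{(n,k)}$.
\end{thm}
\begin{proof}
We have $\rho\le1$. With $r=r(Q,N)$, define
\begin{align}
\Phi&=V_\alpha(r^+)-\frac1c\sum_\ell r_\ell^-\label{eq:phi1}\\
&=\frac1c\Bigl[\sum_\ell r_\ell-U_\alpha(r^+)+\frac{k\rho}{\alpha}\Bigr].\label{eq:phi2}
\end{align}
The two expressions agree by (\ref{eq:disc}). We check the conditions of Lemma~\ref{lem:verify}.

By (\ref{eq:phi1}), $\Phi$ is a nondecreasing function of $r$. This gives (C1), and with Lemma~\ref{lem:proj}(d) it gives (C3).

The sum
\[
\sum_\ell r_\ell=\sum_i\frac{Q_i(Q_i+1)}2-\frac{cN(N+1)}2
\]
has no mixed differences in $Q$. The function $U_\alpha(r^+)$ is supermodular by Lemmas~\ref{lem:convex} and~\ref{lem:proj}(e). So (\ref{eq:phi2}) gives (C4).

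For (C2), a direct calculation gives
\[
\widehat G\sum_\ell r_\ell=k\rho-cN-(1-\rho)r_0 .
\]
Since $U_\alpha$ is nondecreasing, parts (b) and (c) of Lemma~\ref{lem:proj} give
\begin{align*}
\widehat G[U_\alpha(r^+)]&\le(GU_\alpha)(r^+)\\
&=\alpha U_\alpha(r^+)-\alpha\sum_\ell r_\ell^+-(1-\rho)r_0^+ .
\end{align*}
Substituting both in (\ref{eq:phi2}) yields
\[
c\,(N+\widehat G\Phi-\alpha\Phi)\ge\alpha\sum_\ell r_\ell^-+(1-\rho)r_0^-\ge0 .
\]
\end{proof}

\begin{cor}
\label{cor:curve}
Let $1\le k<n$. If $\lambda\le k\mu$, then $T_{(n,k)}\le T_{(n,k')}$ for all $k\le k'\le n$. If $\lambda=k\mu$, then
\[
T^*_{(n,k)}=\frac1{(n-k)\mu}.
\]
\end{cor}
\begin{proof}
The $(n,k')$ fork-join system is a scheme with storage $1/k$ that uses reads of size $x=k/k'$. For the second claim, (\ref{eq:law}) gives $g=k/c$ at $\rho=1$. Now divide by $\lambda=k\mu$.
\end{proof}

\subsection{Sharpness of the Threshold}

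Splitting a block between two disks makes the service time less variable, but it keeps the request in the system longer. In a long queue these effects balance exactly at $\rho=1$.

\begin{thm}[Improvement Above the Threshold]
\label{thm:sharp}
Let $1\le k<n$ and $k\mu<\lambda<n\mu$. Then $T^*_{(n,k)}<T_{(n,k)}$. The improvement is achieved with a $(2n,2k)$ MDS code that stores two symbols on each disk.
\end{thm}
\begin{proof}
With this code, any whole and half blocks from distinct disks that total $k$ blocks determine the file. Let $Z_L=\st{1,\dots,1}$ have $L\ge2$ requests. All of them wait at the same $c+1$ disks. Choose one of these disks and call it $d$.

\emph{The detour.} In state $Z_L$, disk $d$ reads half a block for the oldest request, and the other disks act as usual. If any other event comes first, the detour ends. If the half block comes first, we mark that request and begin a second phase.

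In the second phase, the other $c$ disks of the group each read half a block for the marked request. The remaining $k$ disks, including $d$, serve whole blocks to the unmarked requests in FCFS order. The detour ends when the marked request leaves, which happens at rate $2c$. Meanwhile the state $Y$ of the unmarked requests starts at $Z_{L-1}$ and moves by the maps $A,S_{c+1},\dots,S_n$. Call its generator $G'$.

\emph{The excess.} Let $\bar Y$ be $Y$ with an extra oldest request of need one. In the second phase we use the value $\frac12[V(Y)+V(\bar Y)]$. Compared with a whole read, the initial half read has twice the rate and changes the value by half as much. So the excess in the first phase is zero.

Call $Y$ \emph{regular} if it is nonempty and its oldest request needs one block. At a regular $Y$, each of $A,S_{c+1},\dots,S_n$ commutes with $Y\mapsto\bar Y$. The excess there is
\[
N(Y)+1-g+c[V(Y)-V(\bar Y)]+\frac{G'V(Y)+G'V(\bar Y)}2 .
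\]
By (\ref{eq:poisson}), $G'V=g-N+c(V-V\circ B)$. Since $B\bar Y=Y$, the excess equals
\[
\frac12-\frac c2\bigl[V(\bar Y)-2V(Y)+V(BY)\bigr].
\]
We have $h-h\circ B=N$, so the same second difference of $h$ equals one. By (\ref{eq:poisson}) again, the excess is
\begin{equation}
-\frac{\rho-1}2\bigl[U(\bar Y)-2U(Y)+U(BY)\bigr].
\label{eq:excess}
\end{equation}
The states $\bar Y$ and $BY$ are obtained by raising and lowering the largest queue of $Y$. Thus (\ref{eq:excess}) is at most zero by Lemma~\ref{lem:convex}.

\emph{The gain.} Started from $Z_L$, the fork-join chain has $\expec W\ge L-nt$ at time $t$. Started from $\emptyset$, it has $\expec W\le\nu(W)\le kg$ by monotonicity. Hence $U(Z_L)\ge(L-kg)^2/(2n)$ for $L\ge kg$. This growth forces
\[
U(Z_L)-2U(Z_{L-1})+U(Z_{L-2})\ge\frac1{2n}
\]
for infinitely many $L$. The first event of the second phase takes a mean time of at least $1/(\rho+2n)$. So for these $L$, given that the second phase occurs, regular states contribute at most
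\[
-\frac{\rho-1}{4n(\rho+2n)}
\]
to the expected integral of the excess. This bound does not depend on $L$.

\emph{The loss.} The state $Y$ stays regular until $d$ has completed $L-1$ whole reads. By Markov's inequality, a unit-rate Poisson clock rings that often by time $t$ with probability at most $2^{1-L}e^t$. This clock, the arrivals and the length of the second phase are independent. The excess is always $O(1+N^2)$. So the other states contribute at most a constant times
\[
2^{-L}\int_0^\infty e^{-(2c-1)t}(L+t)^2\,dt ,
\]
which tends to zero as $L\to\infty$. Lemma~\ref{lem:detour} therefore applies for a suitable $L$.
\end{proof}

\section{Whole-Block Reads}
\label{sec:block}

We now fix the read size, so that the only decision is which request each disk should serve.

\subsection{A Wider Range of Optimality}

\begin{thm}[Optimal Scheduling]
\label{thm:block}
Let $1\le k<n$ and $\lambda\le\max(k,n-k)\mu$. Then $T^{\mathrm{blk}}_{(n,k)}=T_{(n,k)}$. In particular, this holds whenever $\lambda\le n\mu/2$.
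\end{thm}
\begin{proof}
By Theorem~\ref{thm:converse} we may assume $1<\rho\le c/k$, so that $n<2c$. We apply Lemma~\ref{lem:verify} with $\Phi=V_\alpha(r^+)$. Conditions (C1) and (C3) follow from monotonicity, as before.

Suppose $r_0\ge0$, and let $M=N(r^+)$. By Lemma~\ref{lem:proj},
\[
N+\widehat G\Phi-\alpha\Phi=N-M-\sum_m\bigl[V_\alpha(X^m)-V_\alpha(Y^m)\bigr].
\]
The sum is over those $m$ for which equality fails in part (c), and $X^m$ and $Y^m$ are its larger and smaller sides. If the sum is nonempty, then $N-M\ge1$, and there are at most $k-w$ terms, where $w=r_{M-1}$. In each term the oldest request of $X^m$ has index $M-1$ and need $w$. So (C2) will follow from the bound
\begin{equation}
(k-w)\,[V_\alpha(X)-V_\alpha(Y)]\le1 ,
\label{eq:marginal}
\end{equation}
for states $X$ and $Y$ such that the last positive coordinate of $X$ equals $w$, and $Y$ is obtained by lowering that coordinate by one.

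Couple the chains started at $X$ and $Y$, and let $\tau$ be the time at which they meet. By Lemma~\ref{lem:mono}, each coordinate of $X(t)-Y(t)$ is $0$ or $1$. Since $h(X)-h(Y)=1$, equation (\ref{eq:disc}) gives
\begin{equation}
c\,[V_\alpha(X)-V_\alpha(Y)]\le1+(\rho-1)\,\expec\tau .
\label{eq:tau}
\end{equation}

To bound $\expec\tau$ we use $\varphi(v)=\sum_{j=1}^v1/(c+j)$. This is the mean remaining service time of a request with need $v$ in the split-merge system of \cite{jls12}. Before time $\tau$, let $a$ be the first coordinate in which the copies differ, and put
\[
\Theta=\sum_{\ell\ge a}\varphi(w_\ell),
\]
where the $w_\ell$ are the needs in the upper copy. Put $\Theta=0$ from time $\tau$ on. Initially $\Theta=\varphi(w)$. Increases of $a$ caused by completions only lower $\Theta$, and the other changes are as follows.
\begin{itemize}
\item The oldest request of the upper copy is always included in the sum. If its need is $v$, then $c+v$ of the maps $S_m$ each lower its term by $1/(c+v)$. No $S_m$ raises any need.
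\item If $a\ge1$, an arrival shifts all indices and leaves $\Theta$ unchanged. The two copies have equal coordinates below $a$, and their needs at index $a-1$ differ by one. By (\ref{eq:S}), at most one $S_m$ can lower $a$, and only by one. This adds at most $\varphi(k)$.
\item If $a=0$, an arrival adds $\varphi(k)$, and $a$ cannot decrease.
\end{itemize}
Since $\rho>1$, the drift of $\Theta$ before $\tau$ is at most $-1+\rho\varphi(k)$.

The trapezoid rule gives $\varphi(k)\le\ln(n/c)\le\frac k2(\frac1c+\frac1n)$. With $\rho\le c/k$, this yields $1-\rho\varphi(k)\ge k/(2n)$. Therefore
\[
\expec\tau\le\frac{2n}k\,\varphi(w)\le\frac{2nw}{kc}\le\frac{4w}k .
\]
Using (\ref{eq:tau}) and $4w(k-w)\le k^2$, we conclude that
\[
c\,(k-w)[V_\alpha(X)-V_\alpha(Y)]\le k+(\rho-1)k\le c .
\]
This proves (\ref{eq:marginal}).
\end{proof}

\subsection{Failure Near Capacity}

Under FCFS, one fast disk can serve every request present and then fall idle. A scheduler can make this less likely by briefly delaying a departure. Near capacity the saved service is worth more than the delay.

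\begin{thm}[Improvement by Reordering]
\label{thm:heavy}
For every $2\le k<n$ there is an $\varepsilon>0$ such that $T^{\mathrm{blk}}_{(n,k)}<T_{(n,k)}$ whenever $(1-\varepsilon)n\mu<\lambda<n\mu$.
\end{thm}
\begin{proof}
The detour starts at $Z=\st{2,2,1}$. Call its three requests \emph{old}, and refer to them as first, second and third in order of arrival. The second and third wait at a group of $c+2\ge3$ disks, which we label $1,\dots,c+2$. The first waits at all of these except disk $1$.

During the detour, this group serves only old requests. The other $k-2$ disks serve new arrivals in FCFS order. Let $Y$ be the list of needs of the new arrivals, all of which are at least two.

\emph{The detour.} Initially disk $2$ works on the second request instead of the first, and all other disks act as usual. If any other event comes first, the detour ends. Otherwise the system enters configuration I below.
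\begin{itemize}
\item[I.] The first and second requests each need one block, and have been served by disks $1$ and $2$ respectively. The value is $V\st{Y,2,2}$. Disk $3$ works on the third request, and its completion leads to II. Every other disk of the group works on one of the first two requests that it has not served. Its completion ends the detour in $\st{Y,2,1}$.
\item[II.] Three old requests each need one block. Each has been served by a different disk of the group. The value is $V\st{Y,2,1}$. Every disk of the group works on an old request that it has not served, and any completion leads to III.
\item[III.] Two such requests remain. The value is $V\st{Y,2}$. Every disk of the group works on one that it has not served, and any completion ends the detour in $\st{Y,1}$.
\end{itemize}

\emph{The excess.} It is zero in the initial step, because under FCFS the completion at disk $2$ would have led to $\st{2,2}$. Each of I, II and III holds one request more than the state that defines its value. Every transition changes the value exactly as the corresponding fork-join transition from that state would, with one exception. In II, all $c+2$ disks of the group lead to the value $V\st{Y,2}$, whereas $S_{c+2}\st{Y,2,1}=\st{Y,1,1}$.

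So the excess is $1$ in I and III, and in II it is
\[
1-\bigl(V\st{Y,1,1}-V\st{Y,2}\bigr).
\]
The difference in parentheses is nonnegative, since $\st{Y,1,1}\ge\st{Y,2}$. Put $\Gamma=V\st{1,1}-V\st{2}$.

Each configuration is left at rate $c+2$. From I, the system reaches II with $Y$ still empty with probability $1/(c+2+\rho)$. The next event then takes mean time $1/(c+2+\rho)$. Given that I is reached, the expected integral of the excess is thus at most
\[
\frac3{c+2}-\frac{\Gamma}{(c+2+\rho)^2}.
\]
By Lemma~\ref{lem:detour}, it remains to show that $\Gamma\to\infty$ as $\rho\uparrow n/k$.

\emph{Growth of $\Gamma$.} Assume $\rho\ge1$. By (\ref{eq:poisson}),
\[
(n+\rho)V=N-g+\rho\,V\circ A+\sum_mV\circ S_m .
\]
Let $X\ge X'$, and let $J$ be any of the maps $A,S_1,\dots,S_n$. By monotonicity,
\[
(n+\rho)[V(X)-V(X')]\ge V(JX)-V(JX').
\]
Applying $S_{c+2}$, $B$, $A$ and $B$ in turn to the pair $(\st{1,1},\st{2})$ gives the pairs
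\begin{gather*}
(\st{1,1},\st{1}),\qquad(\st{1},\emptyset),\\
(\st{k,1},\st{k}),\qquad(\st{k},\st{k-1}).
\end{gather*}
Further applications of $B$ give every pair $(\st{v},\st{v-1})$ with $1\le v\le k$, where $\st{0}=\emptyset$. Summing over $v$,
\[
V\st{k}-V(\emptyset)\le k(n+\rho)^{k+3}\,\Gamma .
\]
The left side equals $g/\rho$, by (\ref{eq:poisson}) at the empty state.

Finally, $W$ dominates the length of a single-server exponential queue with service rate $n$ and batches of size $k$ arriving at rate $\rho$. The mean length of that queue diverges as $\rho\uparrow n/k$. Hence so do $g\ge\nu(W)/k$ and $\Gamma$.
\end{proof}

\subsection{Numerical Examples}

The curve of $T_{(10,k)}$ against $k$ in \cite{jls12} uses $\lambda=1$ and $\mu=3$. By Theorem~\ref{thm:converse}, each of its points with $k<10$ is the least mean download time for that storage per disk. Corollary~\ref{cor:curve} proves that the curve is nondecreasing, which was observed there by simulation.

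With a $(14,10)$ code, the fork-join system is optimal among all schemes up to $10/14\approx71\%$ of capacity. At that load its mean download time is $1/(4\mu)$. This equals the value $1/(n\mu-\lambda)$ of the $(14,1)$ fork-join system, which stores ten times as much.

With a $(9,3)$ code, the fork-join system is optimal among all schemes up to one third of capacity. Between one third and two thirds, no reordering of whole blocks improves on it, but half-block reads do.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For Poisson requests, exponential read times and one read per disk and request, the $(n,k)$ fork-join system attains the least mean download time for storage $1/k$ per disk exactly when $\lambda\le k\mu$. In that range, every lower bound on $T_{(n,k)}$, such as those in \cite{jls12,badita}, is now a lower bound for all codes and schedules. Among whole-block schemes, fork-join is optimal up to at least half of capacity, and for $2\le k<n$ it is not optimal near capacity.

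Several questions remain. Our detours prove strict improvement, but the gains they certify are small, and we have not determined $T^*_{(n,k)}$ for $\lambda>k\mu$. For whole blocks, the loads between Theorems~\ref{thm:block} and~\ref{thm:heavy} are undecided. We limit the storage on each disk, and it would be natural to limit only the total and allow unequal shares. Finally, the proofs rely on identical disks, memoryless read times and free cancellation, and the optimal scheme may change when any of these is dropped.

\end{document}
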